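# Spectral Nulls and the Overload Floor of Modulo Analog-to-Digital Conversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modulo analog-to-digital converter spends $\delta$ bits per sample beyond the Shannon lower bound in order to make unwrapping errors rare. Under predictive decoding, their probability levels off at a positive floor when the resolution grows and $\delta$ stays fixed. We ask whether this floor belongs to the decoder or to the converter. We consider stationary Gaussian inputs with bounded spectrum and positive prediction error, and decoders of unrestricted delay and complexity.

The answer can be decided by a single frequency. If the spectrum vanishes somewhere as fast as $\exp(-\ln^\beta(1/|\omega-\omega_0|))$ with $\beta>2$, the floor is exactly zero above a finite critical backoff. The process is then determined by its modulo samples, although it is not predictable. If the spectrum has this shape with $1<\beta<3/2$ at zero frequency or at the Nyquist frequency, and is bounded below elsewhere, the floor is positive for every backoff. For a continuous spectrum with a stretched-exponential null, multiplied by a random ripple of growing order, the critical backoff converges in probability to its smallest possible value, $\frac12\log_2(2\pi e/12)\approx0.2546$ bit.

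## I. Introduction

A modulo analog-to-digital converter (ADC) keeps only the $R$ least significant bits of each quantized sample, and leaves the other bits to be inferred from the statistics of the input. Ordentlich, Tabak, Hanumolu, Singer and Wornell [1] showed that for a stationary Gaussian input, linear prediction does this at a rate close to the Shannon lower bound. At high resolution, a backoff of $\delta$ bits from that bound gives a probability of *overload*, or wrong unwrapping, of at most $2\exp\{-\frac32 2^{2\delta}\}$ per sample.

Refining the quantizer at fixed $\delta$ drives the granular distortion to zero, but leaves this probability bounded away from zero. We call the limit the *overload floor*. Because of it, the backoff in [1] must grow with the number of samples to be converted.

The floor looks unavoidable. When the prediction error is positive, every sample contains a fresh Gaussian innovation, and a fixed fraction of these innovations fall outside any given modulo interval. However, the decoder is digital and can wait for later samples, as the non-causal output filter in [1] already does. This suggests the following question.

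*For which inputs does the best decoder have an overload floor?*

### A. Our Contributions

We consider Gaussian inputs with a bounded power spectral density (PSD) $S$ that is known to the decoder. The encoder is that of [1], unchanged. We do not restrict decoding delay or complexity.

*1) Deep nulls remove the floor.* Suppose $S(\omega)\le\exp(-\ln^\beta(1/|\omega-\omega_0|))$ near some frequency $\omega_0$, with $\beta>2$. We show that the floor is zero for all sufficiently large fixed $\delta$, and we bound the overload probability at finite resolution (Theorem 1 and Corollary 1). No initialization is needed. An example is
$$S(\omega)=\exp(-|\omega-\pi|^{-1/2}),\qquad 0\le\omega\le2\pi,\tag{1}$$
which describes Nyquist-rate samples of a bandlimited process with a smooth roll-off. This process has positive prediction error, yet it is almost surely a function of its samples modulo any large enough $\Delta$.

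The same theorem applies to every bandlimited Gaussian input with bounded PSD after slight oversampling. For overload to be negligible at distortion $D$, the analysis in [1] calls for about $\frac12\log\log(1/D)$ excess bits per Nyquist interval. We reduce this to $\frac12\log\log\log(1/D)+O(1)$ (Corollary 2).

*2) Shallow nulls do not.* The floor is positive for every $\delta$ if $1/S$ is integrable. It also stays positive for some nulls of infinite order, such as a single null of the above shape with $1<\beta<3/2$ at $\omega_0=0$ or $\pi$ (Theorem 2). We do not settle the range $3/2\le\beta\le2$, which is linked to the Prouhet–Tarry–Escott problem.

*3) The critical backoff of a typical spectrum.* When the prediction error is positive, the floor cannot vanish for $\delta<\frac12\log(2\pi e/12)$. This is the high-resolution loss of entropy-coded scalar quantization [2]. We show that the bound is tight. Take a continuous PSD with a null such as (1), and perturb its first $d$ cepstral coefficients independently and uniformly. As $d\to\infty$, the critical backoff converges in probability to the bound (Theorem 3).

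### B. Related Work

Modulo quantization with sequence decoding goes back to [3]. The blind converter of [4] retains predictive unwrapping, and hence its floor. Exact recovery from modulo samples is known for bandlimited signals sampled above the Nyquist rate [5], [6]. The argument in [6] rests on the prediction error being arbitrarily small, which is the property we give up. Stability in that setting is related to a shortest-vector problem in [7]. We are not aware of a published example of exact recovery for a stationary Gaussian process with positive prediction error.

The closest probabilistic result is that of Garban and Sepúlveda [8], who found a phase transition for recovering the planar Gaussian free field from its residues. They recover macroscopic observables, whereas we recover every sample. In Section V we borrow their device of comparing two conditionally independent lifts.

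Borichev, Sodin and Weiss [9] proved that an integer-valued stationary process is periodic if its spectrum has a zero of depth $\exp(-C/|\omega|)$ with $C$ large. Such a zero makes $\ln S$ non-integrable, so it is much deeper than ours. The incompatibility of deep zeros with sparse Fourier series is classical, and we use it through the Turán–Nazarov inequality [10]. Treating sparse errors scale by scale is also a familiar idea; see, e.g., [11].

Unwrapping a Gaussian vector is a lattice decoding problem [1], [12]. For a stationary process the lattices are convolutional, as in signal codes [13]. Proposition 2 is a per-sample form of the comparison between theta series and Gaussian decoding in [14], and Lemma 4 uses random coding in the manner of Poltyrev [15].

### C. Organization

Section II defines the floor and the critical modulus. Sections III and IV treat deep and shallow nulls, respectively. Section V finds the critical backoff for random spectra, and Section VI concludes.

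## II. Preliminaries on the Overload Floor

Logarithms written $\log$ are to base 2, and entropies are in nats. Let $\{X_n\}$ be a zero-mean stationary Gaussian process with bounded PSD $S$. Except in Lemmas 1 and 2, Theorem 1 and Corollary 2, where it is not needed, we assume that its prediction error variance is positive:
$$\sigma^2=\exp\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}\ln S(\omega)\,d\omega\Big\}>0 .$$

We use the model of the $(R,\alpha)$ mod-ADC from [1], which is exact under subtractive dithering. After centering and division by $\alpha$, its output is
$$Y_n=[V_n]\bmod\Delta,\qquad V_n=X_n+Z_n .$$
Here $\Delta=2^R/\alpha$, and $\{Z_n\}$ is iid uniform noise, independent of the input, with zero mean and variance $D=1/(12\alpha^2)$. The backoff from the Shannon lower bound is
$$\delta=R-\frac12\log\frac{\sigma^2}{D}=\frac12\log\frac{\Delta^2}{12\sigma^2}.$$
Fixing $\delta$ is therefore the same as fixing $\Delta$. As the predictor length grows and then $D\to0$, the overload probability of the decoder in [1] tends to $\Pr(|\mathcal N(0,\sigma^2)|>\Delta/2)>0$.

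Let $P(\Delta,D)$ be the minimum of $\Pr(\hat V_0\ne V_0)$ over all functions $\hat V_0$ of $\{Y_n\}_{n\in\mathbb Z}$. We allow $D=0$, and define the *critical modulus*
$$\Delta_c=\inf\{\Delta:P(\Delta,0)=0\},\qquad\inf\emptyset=\infty .$$
Boldface letters denote blocks of $N$ consecutive samples. For $D=0$, let $F_n=\lfloor X_n/\Delta\rfloor$ and $H_N=H(\mathbf F|\mathbf Y)$.

**Proposition 1.**

(a) The floor $\lim_{D\to0}P(\Delta,D)$ equals $P(\Delta,0)$ and is non-increasing in $\Delta$.

(b) If $P(\Delta,0)=0$, then $H_N=o(N)$ and $\Delta\ge\sqrt{2\pi e}\,\sigma$. This remains true if the decoder is also given $X_{-1},X_{-2},\ldots$

*Proof.* (a) A decoder can add an independent process of its own choosing modulo $\Delta$, unwrap the sum, and subtract that process. Hence $P(\Delta,0)\le P(\Delta,D)$, and decreasing $S$ cannot increase $P(\Delta,0)$. Increasing $\Delta$ is equivalent to scaling $S$ down, which gives monotonicity.

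By martingale convergence, $P(\Delta,0)$ is approached by decoders that use a finite window. On such a window the law of $V$ converges to that of $X$ in total variation as $D\to0$. This proves the limit.

(b) Since $H(F_0)<\infty$, either hypothesis implies that $H(F_0|F_{-m}^{-1},Y_{-m}^{m})\to0$ as $m\to\infty$. The chain rule gives
$$H_N\le2mH(F_0)+NH(F_0|F_{-m}^{-1},Y_{-m}^m),$$
so $H_N=o(N)$. Finally, $\frac N2\ln(2\pi e\sigma^2)\le h(\mathbf X)=h(\mathbf Y)+H_N\le N\ln\Delta+H_N$. ∎

Let $\boldsymbol\Sigma$ be the covariance matrix of $\mathbf V$, and define
$$\|\mathbf b\|^2=\mathbf b^T\boldsymbol\Sigma^{-1}\mathbf b,\qquad\Theta_N(s)=\sum_{\mathbf b\in\mathbb Z^N}e^{-s\|\mathbf b\|^2}.$$
The Euclidean norm satisfies $\|\mathbf b\|_2^2\le\sup(S+D)\,\|\mathbf b\|^2$. We apply the closest-point rule of [1, Sec. II-B] along the time axis.

***Inputs:*** $\mathbf Y$, $\boldsymbol\Sigma$, $\Delta$.

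***Output:*** An estimate $\hat{\mathbf V}$ of $\mathbf V$.

***Algorithm:*** Return a point of $\mathbf Y+\Delta\mathbb Z^N$ that minimizes $\|\cdot\|$.

**Lemma 1.** Write $\mathbf V-\hat{\mathbf V}=\Delta\mathbf B$. For $0<s<\Delta^2/8$,
$$\mathbb E\|\mathbf B\|^2\le\frac{\ln\Theta_N(s)}{\Delta^2/8-s}.$$

*Proof.* If $\mathbf B=\mathbf b$, then $\mathbf b^T\boldsymbol\Sigma^{-1}\mathbf V\ge\Delta\|\mathbf b\|^2/2$. The left side has variance $\|\mathbf b\|^2$. A linear combination of independent centered Gaussian and uniform variables, with variance $v$, exceeds $t\ge0$ with probability at most $e^{-t^2/2v}$ [1, Lemma 1]. Thus $\Pr(\mathbf B=\mathbf b)\le e^{-\Delta^2\|\mathbf b\|^2/8}$, and $\mathbb Ee^{(\Delta^2/8-s)\|\mathbf B\|^2}\le\Theta_N(s)$. Now apply Jensen's inequality. ∎

By stationarity, $P(\Delta,D)$ is at most the expected fraction of wrong coordinates of any block decoder. The theta series therefore locates the critical backoff to within one bit.

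**Proposition 2.** Let $D=0$ and $s_c=\inf\{s:\ln\Theta_N(s)=o(N)\}$. Then $2s_c\le\Delta_c^2\le8s_c$.

*Proof.* The upper bound follows from Lemma 1. For the lower bound, let $\mathbf B\in\mathbb Z^N$ be independent of $\mathbf X$. The vector $\mathbf X+\Delta\mathbf B$ determines $\mathbf Y$, and together with $\mathbf F$ it determines $\mathbf B$. Hence
$$H(\mathbf B)\le I(\mathbf B;\mathbf X+\Delta\mathbf B)+H_N.\tag{2}$$
The mutual information is at most the average divergence of $\mathcal N(\Delta\mathbf B,\boldsymbol\Sigma)$ from $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, which is $\frac{\Delta^2}2\mathbb E\|\mathbf B\|^2$. Taking $\Pr(\mathbf B=\mathbf b)\propto e^{-\Delta^2\|\mathbf b\|^2/2}$ gives $\ln\Theta_N(\Delta^2/2)\le H_N$. Proposition 1(b) completes the proof. ∎

## III. Deep Spectral Nulls

For a white input, sparse errors cause the floor. An isolated error costs a fixed amount of $\|\mathbf b\|^2$, while the entropy of its position grows without bound as errors become rarer. We show that a deep null forces errors to cluster at every scale, which leaves only bounded entropy per error.

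We use the Turán–Nazarov inequality [10] in the following form. There is an absolute constant $A\ge27$ with this property. If $p(\theta)=\sum_tc_te^{\mathrm it\theta}$ is a trigonometric polynomial with at most $k$ nonzero terms, and $E$ is a subset of the circle with Lebesgue measure $|E|>0$, then
$$\max_t|c_t|\le(A/|E|)^{k-1}\sup_E|p|.$$
Let $I$ be an arc of length $2\ell$, with $\ell\le1/A$. On at least half of $I$, the function $|p|^2$ is at most twice its average over $I$. Therefore
$$\frac1{|I|}\int_I|p(\theta)|^2d\theta\ge\ell^{4k}\max_t|c_t|^2.\tag{3}$$

For an integer $k\ge1$ and $0<\ell\le1/A$, we say that a PSD has a *$(k,\ell)$-null* if it is at most $\ell^{12k}$ on some arc of length $4\ell$. The associated time scale is $M=6k\lceil2\ell^{-2}\rceil$. It satisfies
$$2M+1\le27k\ell^{-2}\le k\ell^{-3}\le\ell^{-3k}.\tag{4}$$

Given $\mathbf b\in\mathbb Z^N$, call a position $n$ *isolated* if $M<n\le N-M$, $b_n\ne0$, and $\mathbf b$ has at most $k$ nonzero entries in $[n-M,n+M]$. The *gaps* of $\mathbf b$ are the differences between consecutive elements of its support. Let $G(M)$ be the number of gaps larger than $M$.

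**Lemma 2.** Suppose $S+D\le1$ and $S+D$ has a $(k,\ell)$-null. Then every $\mathbf b\in\mathbb Z^N$ has at most $2^{-k}\|\mathbf b\|^2$ isolated positions, and
$$G(M)\le1+\frac2k\|\mathbf b\|^2.$$

*Proof.* Let $h=\lceil2\ell^{-2}\rceil$, and let $\{w_t\}_{|t|\le M}$ be the $6k$-fold convolution of the uniform distribution on $\{-h,\ldots,h\}$. Its transform is
$$\hat w(\omega)=\left(\frac{\sin((2h+1)\omega/2)}{(2h+1)\sin(\omega/2)}\right)^{6k}\in[0,1].$$
For $\ell\le|\omega|\le\pi$ we have $\hat w(\omega)\le\ell^{6k}$. Since $\hat w\ge0$, the largest tap is $w_0$. Thus $w_0\ge1/(2M+1)\ge\ell^{3k}$.

Let $I$ be the middle half of the null arc. For $\theta\in I$ and $M<n\le N-M$, put
$$p_n(\theta)=\sum_{|t|\le M}w_t\,b_{n+t}\,e^{-\mathrm it\theta},$$
and write $(p_n(\theta))_n=\mathbf W_\theta\mathbf b$. The matrix $\mathbf W_\theta\boldsymbol\Sigma\mathbf W_\theta^*$ is Toeplitz with symbol $\hat w(\omega-\theta)^2(S(\omega)+D)$. This symbol is at most $\ell^{12k}$: the null gives the bound within distance $\ell$ of $\theta$, and the window gives it elsewhere. Hence
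$$\sum_n|p_n(\theta)|^2=\|\mathbf W_\theta\boldsymbol\Sigma^{1/2}\,\boldsymbol\Sigma^{-1/2}\mathbf b\|_2^2\le\ell^{12k}\|\mathbf b\|^2.$$
Average over $\theta\in I$. By (3), each isolated position contributes at least $\ell^{4k}w_0^2\ge\ell^{10k}$. There are therefore at most $\ell^{2k}\|\mathbf b\|^2\le2^{-k}\|\mathbf b\|^2$ of them.

For $\mathbf b\ne\mathbf0$, the gaps larger than $M$ cut the support into $G(M)+1$ clusters. At most $\|\mathbf b\|^2/k$ clusters have more than $k$ elements. Every remaining cluster, except possibly the first and the last, consists of isolated positions. This gives the bound on $G(M)$. ∎

**Theorem 1.** Suppose $S+D\le1$ and $S+D$ has a $(2^j,\ell_j)$-null for each $j=0,\ldots,J$. Put
$$\Gamma=\sum_{j=0}^J2^{-j}\ln\frac1{\ell_j},\qquad\epsilon=\exp\{-2^J\Delta^2/64\}.$$
If $\Delta^2\ge1056\,\Gamma$, then
$$\limsup_{N\to\infty}\frac1N\mathbb E\|\hat{\mathbf V}-\mathbf V\|_2^2\le16\epsilon\qquad\text{and}\qquad P(\Delta,D)\le\epsilon.$$

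*Proof.* Let $M_j$ be the time scale of the $j$th null. Since $\Gamma\ge\ln27>3$, (4) gives $\sum_j2^{-j}\ln M_j\le2\ln2+3\Gamma\le4\Gamma$. Below, $O(1)$ terms do not depend on $N$ or $\mathbf b$.

Assign each gap $g\le M_J$ to the smallest $j$ with $g\le M_j$. The number of gaps is at most $\|\mathbf b\|^2$, so Lemma 2 yields
$$\sum_{\text{gaps }g\le M_J}\ln g\le\|\mathbf b\|^2\ln M_0+\sum_{j=1}^JG(M_{j-1})\ln M_j\le16\Gamma\|\mathbf b\|^2+O(1).\tag{5}$$

Let $s=\Delta^2/16\ge66\Gamma$, so that $\ln(1/\epsilon)=2^Js/4$. Define the weights
$$\varphi(g)=\begin{cases}g^{-2},&g\le M_J,\\ \epsilon e^{-\epsilon g},&g>M_J.\end{cases}$$
They satisfy $\sum_{g\ge1}\varphi(g)<3$. The gaps of $\mathbf b$ sum to less than $N$. By (5) and the bound on $G(M_J)$,
$$\sum_{\text{gaps }g}\ln\frac1{\varphi(g)}\le\Big(32\Gamma+\frac s2\Big)\|\mathbf b\|^2+\epsilon N+O(1)\le(s-3)\|\mathbf b\|^2+\epsilon N+O(1).$$
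Since $\|\mathbf b\|\ge\|\mathbf b\|_2$, it follows that
$$e^{-s\|\mathbf b\|^2}\le e^{\epsilon N+O(1)}\prod_ne^{-3b_n^2}\prod_{\text{gaps }g}\varphi(g).$$

A nonzero $\mathbf b$ is specified by its first nonzero position, its $u$ nonzero values and its $u-1$ gaps. As $\sum_{a\in\mathbb Z\setminus\{0\}}e^{-3a^2}<1/10$, we get
$$\Theta_N(s)\le1+Ne^{\epsilon N+O(1)}\sum_{u\ge1}10^{-u}3^{u-1}.$$
Thus $\limsup\frac1N\ln\Theta_N(s)\le\epsilon$, and Lemma 1 gives the first claim. Every wrong coordinate contributes at least $\Delta^2\ge16$ to the squared error, which gives the second. ∎

If $\Gamma$ stays bounded as $J\to\infty$, a single modulus serves at all resolutions.

**Corollary 1.** Suppose $S(\omega)\le\exp(-\ln^\beta(1/|\omega-\omega_0|))$ near some $\omega_0$, with $\beta>2$. Then $\Delta_c<\infty$. Moreover, there are $\Delta_0,D_0,c>0$, depending on $S$, such that
$$P(\Delta,D)\le\exp\{-c\,\Delta^2(\ln(1/D))^{1-1/\beta}\}\qquad\text{for }\Delta\ge\Delta_0,\ 0<D\le D_0.$$

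*Proof.* Scale the input down so that $S\le1/2$, and take $D\le1/2$. Set $\ln(1/\ell_j)=C\,2^{j/(\beta-1)}$. For a large enough constant $C$ and all $j$, we have $S\le\frac12\ell_j^{12\cdot2^j}$ within distance $2\ell_j$ of $\omega_0$. The series $\sum_j2^{-j}\ln(1/\ell_j)$ converges because $\beta>2$.

Apply Theorem 1 with the largest $J$ for which $2D\le\ell_J^{12\cdot2^J}$. For small $D$, the number $2^J$ is of order $(\ln(1/D))^{1-1/\beta}$. Letting $D\to0$ gives $\Delta_c\le\Delta_0$. ∎

A bandlimited input need not have a null at the Nyquist rate, but slight oversampling creates one.

**Corollary 2.** Let $X(t)$ be a zero-mean, unit-variance, stationary bandlimited Gaussian process. Assume its PSD is at most $\kappa$ times the flat PSD with the same band and variance. Sample it at $L=1+1/\ln(1/D)$ times the Nyquist rate. As $D\to0$, there is a mod-ADC whose number of bits per Nyquist interval is
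$$LR=\frac12\log\frac1D+\frac12\log\log\log\frac1D+O_\kappa(1),$$
and whose mean squared error is $D(1+o(1))$ under closest-point decoding of sufficiently long blocks. This error includes overload events.

*Proof.* Put $\lambda=\ln(1/D)$. The sampled PSD is at most $\kappa L$ and vanishes on an arc of length $2\pi/(\lambda+1)$. For small $D$, the PSD $(S+D)/(3\kappa)$ is therefore at most 1, and it has a $(k,1/\lambda)$-null for every $k\le\lambda/(12\ln\lambda)$.

We may take $2^J\ge\lambda/(24\ln\lambda)$ and $\Gamma\le2\ln\lambda$. Choose $\Delta^2=10^4\kappa\ln\lambda$, rounded up so that $2^R$ is an integer. Theorem 1, applied with $\Delta^2/(3\kappa)$ in place of $\Delta^2$, gives $\epsilon\le D^2$. The mean squared unwrapping error is thus $O_\kappa(D^2)$, and the triangle inequality in $L^2$ gives the distortion claim. Finally, $R=\frac12\log(\Delta^2/(12D))$ and $(L-1)R=O_\kappa(1)$. ∎

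By comparison, the bound $2\exp\{-\frac322^{2\delta}\}$ of [1] falls to a fixed power of $D$ only when $\delta\ge\frac12\log\log(1/D)-O(1)$.

## IV. Shallow Spectral Nulls

To establish a floor, we hide a sparse integer signal in the input. If its entropy exceeds what a Gaussian channel with noise $\{X_n\}$ can convey, then (2) shows that the folds cannot be recovered. For a polynomial $Q$, we abbreviate $|Q(e^{\mathrm i\omega})|$ to $|Q|$.

**Lemma 3.** For every nonzero $Q\in\mathbb Z[z]$ and $0<\rho<1$,
$$\liminf_{N\to\infty}\frac{H_N}N\ge\rho\ln\frac1\rho-\frac1{4\pi}\int_{-\pi}^\pi\ln\Big(1+\frac{\Delta^2\rho|Q|^2}{S}\Big)d\omega.\tag{6}$$

*Proof.* We may assume $Q(0)\ne0$. Let $\{\xi_n\}$ be iid and independent of the input, equal to $\pm1$ with probability $\rho/2$ each and to 0 otherwise. Let $\{B_n\}$ be its convolution with the coefficients of $Q$. Then
$$H(B_n|B_1^{n-1})\ge H(B_n|\xi_{n-1},\xi_{n-2},\ldots)=H(\xi_n)\ge\rho\ln(1/\rho).$$
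The process $\{X_n+\Delta B_n\}$ has PSD $S+\Delta^2\rho|Q|^2$. In (2), bound its differential entropy by that of a Gaussian process with this PSD. Szegő's limit theorem for Toeplitz determinants then gives (6). ∎

Let $\langle x\rangle$ denote the distance from $x$ to $2\pi\mathbb Z$.

**Theorem 2.** The floor is positive for every $\Delta$ in each of the following cases.

(a) $\int|Q|^2/S\,d\omega<\infty$ for some nonzero $Q\in\mathbb Z[z]$.

(b) $S(\omega)\ge c\exp(-|\ln\langle q\omega\rangle|^\beta)$ almost everywhere, for some $c>0$, integer $q\ge1$ and $1<\beta<3/2$.

*Proof.* By Proposition 1, it suffices to make the right side of (6) positive. In case (a) the integral is $O(\rho)$, so any small $\rho$ will do.

In case (b) we use a polynomial in $z^q$ and change variables. We may thus assume $q=1$ and replace $S$ by $S_*=c\exp(-|\ln|\omega||^\beta)$ on $[-\pi,\pi]$. Let $\mu=1/(\beta-1)>2$. Choose $\tau\in(2,\mu)$ and an integer $K\ge2$ with $\tau\frac{K+1}{K-1}<\mu$. Starting from a large integer $m_1$, define
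$$m_{j+1}=m_j^K,\qquad n_j=\lceil m_j^\tau\rceil,\qquad r_j=\exp(-m_j^\mu).$$
If $m_1$ is large enough, then $r_j\le n_{j+1}^{-2}$ for all $j$.

We use the classical pigeonhole construction; see, e.g., [16]. The set $\{0,\ldots,n_j-1\}$ has $2^{n_j}$ subsets. Their vectors of power sums of orders $0,\ldots,m_j-1$ take at most $(n_j^{m_j}+1)^{m_j}<2^{n_j}$ values. Subtracting two subsets with the same power sums gives a nonzero polynomial $Q_j$ with coefficients in $\{0,\pm1\}$, degree less than $n_j$, and a zero of order at least $m_j$ at $z=1$.

We have $|Q_j|\le n_j$ everywhere, and Taylor's formula gives $|Q_j|\le n_j(n_j|\omega|)^{m_j}$. Hence
$$|Q_j|^2\le n_j^2|\omega|^{m_j}\le n_j^2S_*(\omega)/c\qquad\text{for }r_j\le|\omega|\le n_j^{-2}.$$
The last step uses $\ln^{\beta-1}(1/|\omega|)\le m_j$.

Consecutive ranges overlap, and $S_*$ is bounded below on $|\omega|\ge n_1^{-2}$. With $\Pi_J=n_1\cdots n_J$, we obtain
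$$|Q_1\cdots Q_J|^2\le C\,\Pi_J^2\,S_*(\omega)\qquad\text{for }|\omega|\ge r_J,\tag{7}$$
where $C$ does not depend on $J$.

Take $Q=Q_1\cdots Q_J$ and $\rho=\sqrt{r_J}$. On $|\omega|\ge r_{J-1}$, use (7) for $J-1$ together with $\int|Q_J|^2d\omega\le2\pi n_J$. On $r_J\le|\omega|<r_{J-1}$, use (7) for $J$. As $J\to\infty$, this gives
$$\int_{|\omega|\ge r_J}\frac{|Q|^2}{S_*}d\omega\le C\,\Pi_{J-1}^2\big(2\pi n_J+2r_{J-1}n_J^2\big)=O\Big(4^Jm_J^{\tau\frac{K+1}{K-1}}\Big)=o(m_J^\mu).$$

On $|\omega|<r_J$, the integrand in (6) is at most $\ln(1+\Delta^2\Pi_J^2/c)+\ln^\beta(1/|\omega|)$. Its integral there is $O(r_Jm_J^{\mu\beta})=o(\rho)$. Since $\ln(1/\rho)=m_J^\mu/2$, the right side of (6) is at least $\rho\,m_J^\mu(\frac12-o(1))$. This is positive for large $J$. ∎

Case (a) covers every PSD with integrable reciprocal, and every rational PSD whose zeros on the unit circle are algebraic numbers. In case (b), $\int|Q|^2/S$ may be infinite for every nonzero polynomial $Q$. Excluding each finite error pattern separately is therefore not enough to remove the floor.

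*Remark 1.* The exponent $3/2$ comes from the condition $\tau>2$ in the pigeonhole step. Suppose that for every $\tau>1$ and all large $m$, some nonzero integer polynomial divisible by $(1-z)^m$ had degree $m^{O(1)}$ and squared coefficient norm at most $m^\tau$. The same proof, with a larger $K$, would then give Theorem 2(b) for all $1<\beta<2$. Such polynomials would be nearly ideal solutions of the Prouhet–Tarry–Escott problem, where the best known general upper bound on the size is quadratic [17]. Extending Corollary 1 to any $\beta<2$ would rule out their existence.

## V. The Critical Backoff of Random Spectra

The modulus in Theorem 1 is governed by the peak of the PSD. We now show that the true critical modulus can be as small as the prediction error allows.

**Theorem 3.** Let $S_0$ be a continuous PSD with prediction error variance $\sigma^2>0$. Assume $S_0(\omega)\le\exp(-|\omega-\omega_0|^{-\gamma})$ near some $\omega_0$, with $0<\gamma<1$. Let $c_1,\ldots,c_d$ be iid uniform on $[-\frac12,\frac12]$, and put
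$$S(\omega)=S_0(\omega)\exp\Big\{-2\sum_{t=1}^dc_t\cos t\omega\Big\}.$$
For every $\Delta>\sqrt{2\pi e}\,\sigma$, with probability tending to one as $d\to\infty$, the PSD $S$ has $P(\Delta,0)=0$.

Every such $S$ has prediction error variance $\sigma^2$. By Proposition 1, its critical backoff therefore converges in probability to $\frac12\log(2\pi e/12)$.

The proof has two parts. The ripple makes large errors on a moderately long block exponentially unlikely. The null then excludes all remaining errors.

We scale so that $S_0\le1$, and take $d$ large throughout. Set
$$C(z)=\sum_{t=1}^dc_tz^t,\qquad\Lambda=\exp(2d^{2/3}),\qquad k_0=\lceil d^5\Lambda\rceil.$$
For a small constant $c>0$ and every $k\ge1$, the PSD $S_0$ has a $(k,ck^{-2/\gamma})$-null. Its time scale satisfies $k\le M(k)=O(k^{1+4/\gamma})$. We use blocks of length $m=M(6k_0)=e^{o(d)}$.

### A. Decoding One Block

**Lemma 4.** There is $\nu>0$ such that, with probability tending to one over the choice of $C$, the following hold.

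1. $S\le\Lambda S_0$.
2. There are PSDs $S_1,S_2$ with $S\le S_1\le S_2$, where $S_1$ is a trigonometric polynomial of degree less than $m$.
3. For $m$ consecutive samples of a Gaussian process with PSD $S_2$, observed modulo $\Delta$, the closest-point decoder makes more than $k_0$ errors with probability at most $e^{-\nu d}$.

*Proof.* Apply Hoeffding's inequality on a grid of $d^2$ frequencies, and use $|C'|\le d^2$ between grid points. With probability tending to one, $|\operatorname{Re}C|\le d^{2/3}$ on the unit circle. This gives the first claim.

*Step 1: dominating spectra.* Fix $\eta>0$ with $2\pi e(1+\eta)^5\sigma^2<\Delta^2$. For small $t>0$, approximate $S_0+t$ and $1/(S_0+2t)$ uniformly by even trigonometric polynomials, and factor the second approximation by the Fejér–Riesz theorem. This produces a trigonometric polynomial $T_0$ and a real polynomial $A_0$, with $A_0(0)=1$ and no zeros in the closed unit disc, such that
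$$S_0<T_0<(1+\eta)^2\sigma^2/|A_0|^2.$$
Both are independent of $d$, and the inequalities have uniform multiplicative slack.

Let $e_\pm=\sum_{j\le3d}(\pm C)^j/j!$. Since $|C|\le d/2$ on the closed disc, $e_\pm=e^{\pm C}(1+o(1))$ there, uniformly over all choices of $C$. Put
$$S_1=T_0|e_-|^2,\qquad a=A_0e_+,\qquad S_2=(1+\eta)^2\sigma^2/|a|^2.$$
Then $S\le S_1\le S_2$, and $S_1$ has degree $O(d^2)<m$. The polynomial $a$ has degree $p=O(d^2)$ and no zeros in the closed disc. Its coefficients satisfy $a_0=1$ and
$$a_t=c_t+(\text{a function of }c_1,\ldots,c_{t-1}),\qquad1\le t\le d.\tag{8}$$

*Step 2: decoding with look-ahead.* Let $W$ be Gaussian with PSD $S_2$, and consider the amplified process $\tilde W=(1+\eta)W$. Its innovations $\sum_ta_t\tilde W_{n-t}$ are iid $\mathcal N(0,(1+\eta)^4\sigma^2)$, whatever the value of $C$.

Suppose $\tilde W_{n-p},\ldots,\tilde W_{n-1}$ are known. Among all lifts of the residues of $\tilde W_n,\ldots,\tilde W_{n+d}$, choose one whose $d+1$ innovations have least Euclidean norm, and keep its first sample.

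Let $\mathbf E$ be the true innovation vector, and let $r^2=(1+\eta)^5\sigma^2(d+1)$. The event $\|\mathbf E\|_2>r$ has exponentially small probability. Outside it, a wrong decision requires integers $b_0\ne0,b_1,\ldots,b_d$ such that
$$\|\mathbf E-\Delta\mathbf u\|_2\le r,\qquad\text{where }u_t=\sum_{j=0}^ta_{t-j}b_j.\tag{9}$$

Fix $\mathbf E$. At most $1+2r/\Delta$ values of $b_0$ are possible. By (8), for $t\ge1$ the coordinate $u_t$ equals $b_0c_t+b_t$ plus a function of variables with smaller indices. Also, $b_0c_t$ is uniform modulo 1. Summing over $b_t$ and averaging over $c_t$ therefore amounts to integrating $u_t$ over $\mathbb R$.

Do this for $t=d,\ldots,1$. For each $b_0$, the result is at most the volume of a $d$-dimensional ball of radius $r/\Delta$. The expected number of solutions of (9) is thus at most
$$\Big(1+\frac{2r}\Delta\Big)\Big(\frac{2\pi e\,r^2}{d\,\Delta^2}\Big)^{d/2},$$
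which is exponentially small by the choice of $\eta$.

The error probability, averaged over $C$, is therefore at most $e^{-4\nu d}$ for some $0<\nu<1/2$. By Markov's inequality, it is at most $e^{-2\nu d}$ for all $C$ outside a set of probability $e^{-2\nu d}$. Fix such a $C$ that also satisfies $|\operatorname{Re}C|\le d^{2/3}$. Then $\sup S_2=O(\Lambda)$.

*Step 3: removing the known past.* On a block of length $m$, try every lift in $[-e^d,e^d]$ of the first $p$ and the last $d$ residues. Fill in the other samples by Step 2. This gives a list of $e^{O(d^3)}$ candidates. By the union bound and Chebyshev's inequality, the list misses $\tilde{\mathbf W}$ with probability at most $me^{-2\nu d}+O(d^2\Lambda e^{-2d})$.

Let $\Psi$ be the posterior probability of the true lift $\tilde{\mathbf W}$, given its residues. List members with posterior probability below $e^{-d^4}$ have total posterior mass at most $e^{O(d^3)-d^4}$. Hence
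$$\Pr(\Psi<e^{-d^4})\le e^{-\nu d}.$$

Now let $\Delta\mathbf b$ be the closest-point error for the unamplified vector $\mathbf W$. In the inner product associated with $S_2$, we have $2\langle\mathbf W,\Delta\mathbf b\rangle\ge\|\Delta\mathbf b\|^2$. Comparing the densities of the lifts $\tilde{\mathbf W}$ and $\tilde{\mathbf W}-\Delta\mathbf b$ gives
$$-\ln\Psi\ge\frac{2\langle\tilde{\mathbf W},\Delta\mathbf b\rangle-\|\Delta\mathbf b\|^2}{2(1+\eta)^2}\ge\frac{\eta\,\Delta^2\|\mathbf b\|^2}{2(1+\eta)^2}.$$
Whenever $\Psi\ge e^{-d^4}$, we conclude that $\|\mathbf b\|_2^2=O(d^4\Lambda)\le k_0$. ∎

### B. From Rare Errors to No Errors

*Proof of Theorem 3.* Fix a large $d$ and a realization $C$ as in Lemma 4. Let $N$ be a multiple of $m$. Terms written $o(N)$ refer to $N\to\infty$ with $d$ and $C$ fixed. In this proof, $\|\cdot\|$ is the norm associated with $S_0$.

Given $\mathbf Y$, draw $\mathbf X'$ from the posterior of $\mathbf X$, conditionally independently of $\mathbf X$. Then $\mathbf X'$ has the same law as $\mathbf X$. Write $\mathbf X-\mathbf X'=\Delta\mathbf B$.

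Split the time axis into blocks of length $m$. Let $\mathcal A$ be the set of blocks on which $\mathbf B$ is not identically zero. Let $\mathcal A'\subseteq\mathcal A$ be the set of blocks on which it has more than $2k_0$ nonzero entries. Since $\mathbf X'$ is a randomized decoder,
$$P(\Delta,0)\le m\,\mathbb E|\mathcal A|/N.$$
We show that $\mathbb E|\mathcal A|=o(N)$ by comparing two bounds on $H(\mathcal A')$.

*Step 1: the lower bound.* Fix a set $\mathcal T$ of blocks. Choose a subset $\mathcal T'$ of at least half its size in which no two blocks are adjacent. Under $S_1$, these blocks are independent. The covariance of $\mathbf X$ on $\mathcal T'$ is therefore dominated by that of independent blocks with PSD $S_2$.

Consequently, there is a Gaussian vector $\mathbf U$, independent of $(\mathbf X,\mathbf X')$, such that each of $\mathbf X+\mathbf U$ and $\mathbf X'+\mathbf U$ consists on $\mathcal T'$ of independent blocks with PSD $S_2$. The two vectors have the same residues, so the block decoder of Lemma 4 returns the same answer for both. On a block of $\mathcal A'$, it must make more than $k_0$ errors for at least one of them.

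Take a union bound over which vector fails on each block. In each assignment, one vector fails on at least $|\mathcal T|/4$ specified blocks. Thus
$$\Pr(\mathcal A'=\mathcal T)\le2^{|\mathcal T|}e^{-\nu d|\mathcal T|/4}\le e^{-\nu d|\mathcal T|/5},$$
and therefore
$$H(\mathcal A')\ge\frac{\nu d}5\,\mathbb E|\mathcal A'|.\tag{10}$$

*Step 2: describing $\mathcal A$ by its gaps.* Give a set $\mathcal T$ of blocks the weight $(N+1)^{-1}e^{-2|\mathcal T|}\prod g^{-2}$, where the product runs over its gaps, measured in blocks. These weights sum to at most one. Hence
$$H(\mathcal A)\le\ln(N+1)+2\,\mathbb E|\mathcal A|+2\,\mathbb E\sum_{\text{gaps of }\mathcal A}\ln g.$$
Each gap of $\mathcal A$ is at most the corresponding gap of $\mathbf B$. With $j_1=\lceil4\log m\rceil$, the last sum is therefore at most
$$|\mathcal A|\ln M(2^{j_1})+\sum_{j_1\le j\le\log N}G(M(2^j))\ln M(2^{j+1}),$$
where $G$ counts gaps of $\mathbf B$. Lemma 2 and $\ln M(2^j)=O(j)$ now give
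$$H(\mathcal A)\le O(\ln m)\,\mathbb E|\mathcal A|+m^{-3}\,\mathbb E\|\mathbf B\|^2+o(N).\tag{11}$$

*Step 3: bounding the norm of $\mathbf B$.* Let $f$ be the density of $\mathbf X$, and let $\zeta=\Delta^2/(8\Lambda)$. Since $S\le\Lambda S_0$,
$$\Pr(\mathbf B=\mathbf b)=\int\frac{f(\mathbf x)f(\mathbf x-\Delta\mathbf b)}{\sum_{\mathbf b'}f(\mathbf x-\Delta\mathbf b')}d\mathbf x\le\int\sqrt{f(\mathbf x)f(\mathbf x-\Delta\mathbf b)}\,d\mathbf x\le e^{-\zeta\|\mathbf b\|^2}.$$
Thus $H(\mathbf B)\ge\zeta\,\mathbb E\|\mathbf B\|^2$.

For an upper bound, describe each entry in a block of $\mathcal A$ using the distribution proportional to $e^{-\zeta t^2/2}$ on $\mathbb Z$. Its normalizing sum is at most $1+\sqrt{2\pi/\zeta}$. Since $\|\mathbf B\|_2\le\|\mathbf B\|$,
$$H(\mathbf B)\le H(\mathcal A)+\frac\zeta2\,\mathbb E\|\mathbf B\|^2+m\ln\big(1+\sqrt{2\pi/\zeta}\big)\,\mathbb E|\mathcal A|.$$
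The logarithm is $o(d)$, and $m\ge d^5\Lambda$. Combining the two bounds on $H(\mathbf B)$ with (11), we obtain
$$\mathbb E\|\mathbf B\|^2\le m^2\,\mathbb E|\mathcal A|+o(N).\tag{12}$$

*Step 4: conclusion.* Consider a block of $\mathcal A$ other than the first and last blocks of the time axis. If neither it nor its two neighbors lie in $\mathcal A'$, it contains a position that is isolated for $k=6k_0$ and $M=m$. By Lemma 2,
$$|\mathcal A|\le3|\mathcal A'|+2^{-6k_0}\|\mathbf B\|^2+2.$$
Since $m$ is polynomial in $k_0$, we have $2^{-6k_0}m^2\le1/4$. So (12) gives $\mathbb E|\mathcal A|\le4\,\mathbb E|\mathcal A'|+o(N)$. Using (10)–(12),
$$\frac{\nu d}5\,\mathbb E|\mathcal A'|\le H(\mathcal A')\le H(\mathcal A)+\ln2\cdot\mathbb E|\mathcal A|\le O(\ln m)\,\mathbb E|\mathcal A'|+o(N).$$
As $\ln m=o(d)$, this forces $\mathbb E|\mathcal A'|=o(N)$, and hence $\mathbb E|\mathcal A|=o(N)$. ∎

## VI. Conclusions and Outlook

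Positive prediction error does not by itself impose an overload floor on a modulo ADC. For a Gaussian input with bounded PSD, one sufficiently deep null makes error-free unwrapping possible in the high-resolution limit at a finite backoff. For the random spectra of Section V, that backoff approaches the loss of entropy-coded quantization, although the encoder is memoryless and has fixed rate.

Several questions remain. The critical depth at $\omega_0=0$ or $\pi$ lies between $\beta=3/2$ and $\beta=2$, and Remark 1 explains one obstacle to locating it. Our results also do not decide whether a rational PSD with transcendental zeros on the unit circle can have $\Delta_c<\infty$. Finally, the constant in Theorem 1 is far from practical, and our decoders are not efficient. It would be useful to find a low-complexity decoder that exploits a null one scale at a time.
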